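# Covariance Estimation in Time-Inhomogeneous Stochastic Gradient Descent: The Logarithm Is Necessary from Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The de-biased covariance estimator for averaged stochastic gradient descent (SGD) has error $n^{(\alpha-1)/2}\sqrt{\log n}$. For identically distributed data, the logarithm can be removed by estimating the Hessian. We show that the de-biased estimator keeps its rate when the curvature and the noise change arbitrarily over time around a common minimizer, and we ask whether the logarithm is then necessary. In the Gaussian quadratic model we determine the minimax rate in every fixed dimension $d$. For $d\ge5$, no estimator improves on the de-biased rate. For $d=1,2,3,4$, the factor $\log n$ is replaced by $1$, $\log\log n$, $\sqrt{\log n}$ and $\log n/\log\log n$, respectively.

## 1 INTRODUCTION

Stochastic gradient descent (Robbins and Monro, 1951) estimates a parameter $x^*\in\mathbb R^d$ from a data stream $\xi_1,\xi_2,\dots$ through the recursion
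$$x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\alpha},\quad \alpha\in(1/2,1).\tag{1}$$
For i.i.d. data, the average $\bar x_n$ of the iterates is asymptotically normal with covariance $A^{-1}SA^{-1}/n$, where $A$ is the Hessian of the risk and $S$ is the gradient covariance at $x^*$ (Polyak and Juditsky, 1992).

Wei, Zhu, Lyu and Wu (2026) estimate this covariance from the iterates alone. Given batch sizes $\ell_i\le i$, let $\mathsf K_{ik}=\mathsf K_{ki}=\mathbf 1\{k>i-\ell_i\}$ for $k\le i$. Their de-biased estimator is
$$\widehat\Sigma_n=\frac1n\sum_{i,k\le n}\mathsf K_{ik}(x_i-\bar x_n)(x_k-\bar x_n)^\top .\tag{2}$$
With $\ell_i\asymp i^\alpha\log i$, they obtain mean squared error of order $n^{\alpha-1}\log n$. They derive (2) from an expansion of the finite-sample covariance
$$\Sigma_n=n\operatorname{Cov}(\bar x_n),$$
and they point out that this idea is not tied to stationarity.

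That observation matters when the law of the data changes but the parameter does not. An example is a correctly specified regression whose covariate distribution and noise level vary along the stream. Each step then has its own Hessian. No single sandwich formula applies, yet $\Sigma_n$ still gives the standard errors of $\bar x_n$. *Is the de-biased estimator, logarithm included, optimal for this time-inhomogeneous problem?*

**Our contributions:** The answer is yes exactly when $d\ge5$. In the Gaussian quadratic model, the minimax error for $\Sigma_n$ is of order $\sqrt{n^{\alpha-1}\psi_d(\log n)}$, where $\psi_d$ is as follows.

| $d$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\psi_d(m)$ | $1$ | $\log m$ | $\sqrt m$ | $m/\log m$ | $m$ |

The lower bounds cover every function of the trajectory. For $d\le4$, the matching upper bounds come from a new estimator that damps long-lag products by a smoothed local time of the path. We also prove that (2) keeps its rate for general strongly convex losses with no regularity in time.

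We write $|\cdot|$ for Euclidean norm, modulus or cardinality, and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\|\cdot\|$ denotes the operator norm, or the total variation of a measure. The imaginary unit is $\mathrm i$, and $T=n\eta_n\asymp n^{1-\alpha}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, the step and batch sizes, and the bounds defining the model. Throughout, $n$ is large.

Section 2 reviews earlier work, Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. The supplement contains all proofs.

## 2 BACKGROUND AND RELATED WORK

Three lines of work are close to our question.

The first estimates $A$ and $S$ separately. Chen et al. (2020) average stochastic Hessians. Ni and Huo (2026) regress increments on iterates, obtain the rate $n^{(\alpha-1)/2}$, and prove a matching lower bound for i.i.d. data. Belomestny et al. (2026) give a scalar version of that bound. These are the sharpest trajectory-only results we know, and they rely on a fixed Hessian. If a scalar curvature switches from $a$ to $a'$ at time $n/2$ under unit noise, then $\Sigma_n\to(a^{-2}+a'^{-2})/2$, whereas averaging Hessians gives $4/(a+a')^2$. We show that the rate $n^{(\alpha-1)/2}$ survives time variation only for $d=1$.

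The second uses batches or lag windows. It includes online batch means (Zhu et al., 2023), the bias-reduced estimators of Politis and Romano (1995) and Xiao and Wu (2011), and their use in constant-step SGD (Li et al., 2026). Casini and Perron (2021) give mean squared error bounds for kernel estimators under nonstationarity. For analytic spectral densities, a logarithmic loss is classical (see Efromovich, 1998). That theory perturbs long-lag covariances freely. Here the process is Markov and fully observed, so its one-step transitions determine every long-lag covariance.

The third supplies ideas for the proofs. Our estimator combines regeneration (Mykland et al., 1995) with the Fourier-cutoff kernel of Davis (1975). The lower bound builds two priors from a signed measure, as in Lepski et al. (1999), Cai and Low (2011), and Polyanskiy and Wu (2019). The truncation in Lemma 11 was suggested by the noise-robust polynomials of Sherstov (2013).

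## 3 METHOD

We work first with a time-inhomogeneous version of the mean estimation model of Wei et al. (2026). Fix $0<\mu<1<L$ with $\eta L<1$. Let $\mathcal G_d$ be the class of recursions
$$x_i=x_{i-1}-\eta_i\{A_i(x_{i-1}-x^*)-e_i\},\qquad e_i\sim N(0,S_i)\ \text{independent}.\tag{3}$$
Here $|x_0-x^*|\le L$, and $A_i,S_i$ are arbitrary deterministic symmetric matrices with eigenvalues in $[\mu,L]$. The step sizes are known, while $x^*$, $A_i$ and $S_i$ are not.

### 3.1 Motivation for Pruning

This subsection is heuristic. Take $x_0=x^*=0$. If the path visits the origin between times $j$ and $k$, its continuation is symmetric and independent of its past, whatever the coefficients are. The product $x_jx_k^\top$ then contributes only noise. We may therefore multiply it by $1-c\Lambda$, where $\Lambda$ is a local time at the origin, without changing its mean.

For $d\ge2$, a diffusion has no local time at a point. However, Gaussian characteristic functions are polynomially small in $n$ at frequencies beyond order $\sqrt{\log n}$, so those frequencies can be dropped. Over one relaxation time, that is, about $1/\eta_i$ steps, the resulting smoothed local time has mean of order one and second moment of order
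$$\int_{|\omega|^2\le\log n}\frac{d\omega}{1+|\omega|^2}.$$
With the best $c$, lags longer than this many relaxation times are damped exponentially. The integral has order $\psi_d(\log n)$ for $d\le3$. For $d=4$ it has order $\log n$, and we gain by combining many cutoffs.

### 3.2 Pruned Estimator

The estimator uses a large constant $h$, a large integer $C_0$ and a small constant $c_0>0$. Put $m=\lceil\log n\rceil$ and $M=C_0m$.

Choose $\lceil\sqrt n\rceil=n_0<\dots<n_N=n$ so that each *cell* $I_j=\{n_{j-1}+1,\dots,n_j\}$ satisfies $h\le\sum_{i\in I_j}\eta_i\le3h$. Let $I_j'$ be the middle third of $I_j$. With $y_i=x_i-\bar x_n$, define
$$X_j=\sqrt{\eta_n}\sum_{i\in I_j}y_i,\qquad \Lambda_j[\phi]=\frac1{|I_j'|}\sum_{i\in I_j'}\int_{\mathbb R^d}\phi(\omega)\cos\big(|I_j|^{1/2}\omega^\top y_i\big)\,d\omega .$$
The pruned estimator is
$$\widetilde\Sigma_n=\frac1T\sum_{|j-k|\le m}W_{jk}X_jX_k^\top,\qquad W_{jk}=W_{kj}=\int\prod_{j<l<k}\Big\{\frac{1+w}2\big(1-\Lambda_l[\phi_w]\big)\Big\}\chi(dw)\quad(j\le k).\tag{4}$$

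For $d\le3$, the measure $\chi$ is the unit mass at $w=1$, so $W_{jk}$ is a plain product, and
$$\phi_1(\omega)=c_0\,\psi_d(M)^{-1}\,\mathbf 1\{|\omega|^2\le M\}.$$

For $d=4$, put $r=e^{-1/M}$ and $w=re^{\mathrm i\vartheta}$. Let $P_r(\vartheta)=(2\pi)^{-1}\sum_{q\in\mathbb Z}r^{|q|}e^{\mathrm iq\vartheta}$ be the Poisson kernel, and take
$$\phi_w(\omega)=c_0(1-w)\sum_{q\in\mathbb N,\ q>|\omega|^2}\frac{w^q}q,\qquad \chi(dw)=w^{-M}P_r(\vartheta)\,d\vartheta .$$

In both cases $W_{jk}$ is real, and
$$\|\chi\|\le e,\qquad \int g\,d\chi=g(1)\quad\text{for every polynomial $g$ of degree at most }M.\tag{5}$$
For $d=4$, this follows from $\int w^q\,d\chi=r^{q-M+|q-M|}$.

### 3.3 Practical Implementation

For $d\le3$, the integral in $\Lambda_j$ is a fixed radial kernel, so (4) costs $O(n)$ kernel evaluations. It needs no Hessians or extra gradients. It makes two passes over the stored iterates, because $\bar x_n$ appears inside the kernel.

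## 4 THEORETICAL GUARANTEE

### 4.1 Minimax Rate in the Mean Estimation Model

**Theorem 1.** *For every fixed $d\ge1$,*
$$\inf_{\check\Sigma}\ \sup_{\mathcal G_d}\ \mathbb E\|\check\Sigma-\Sigma_n\|\asymp\sqrt{n^{\alpha-1}\,\psi_d(\log n)},$$
*where the infimum is over all measurable functions of $x_0,\dots,x_n$. The rate is attained by (4) for $d\le4$, with suitable $h,C_0,c_0$, and by (2) for $d\ge5$.*

*Moreover, even when $x_0=x^*=0$ is known, every estimator of $(\Sigma_n)_{11}$ has an error of at least this order with probability at least $1/3$ under some member of $\mathcal G_d$.*

**Remark 1.** The interval $[\mu,L]$ may be any fixed neighborhood of one, so poor conditioning plays no part in the lower bound. The threshold reflects how closely a $d$-dimensional path approaches a point. For $d\ge3$, $\psi_d(m)$ is also the order of the expected capacity of an $m$-step random walk's range (see Asselah et al., 2018), although the proofs do not use this.

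### 4.2 General Convergence Analysis

**Assumption 1.** The $\xi_i$ are independent and $x_0$ is deterministic. Each $F_i(x)=\mathbb Ef(x,\xi_i)$ is $\mu$-strongly convex with minimizer $x^*$, and $\nabla F_i(x)=\mathbb E\nabla f(x,\xi_i)$. For some $L'$ and all $i,x,x'$,
$$|x_0-x^*|\le L',\qquad \|\nabla f(x^*,\xi_i)\|_4\le L',\qquad \|\nabla f(x,\xi_i)-\nabla f(x',\xi_i)\|_4\le L'|x-x'|,$$
$$|\nabla F_i(x)-\nabla^2F_i(x^*)(x-x^*)|\le L'|x-x^*|^2 .$$

**Theorem 2.** *Let Assumption 1 hold. Suppose that $i-\ell_i$ is nondecreasing and that $(\mu\eta)^{-1}i^\alpha\log i\le\ell_i\le Ci^\alpha\log i$ for all large $i$. Then*
$$\mathbb E\|\widehat\Sigma_n-\Sigma_n\|^2\lesssim n^{\alpha-1}\log n .$$

**Remark 2.** For large $L'$, Assumption 1 contains $\mathcal G_d$. Hence, for $d\ge5$ and $\eta<1$, the de-biased estimator is minimax rate-optimal in mean squared error over this whole nonlinear class.

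## 5 DISCUSSION

The logarithm in the de-biased estimator is avoidable when the Hessian is fixed. When the Hessian may vary, all of it is needed from dimension five onward, and part of it is needed in dimensions two to four.

The upper bounds for $d\le4$ are proved only for model (3), and their tuning uses $\mu$ and $L$. Extending them to Assumption 1 and to a single pass remains open. The gains are asymptotic, and we have not tested them numerically.

---

# Supplementary Materials

Section A outlines the argument and Section B collects tools. Sections C and D prove Theorem 1, except for the upper bound when $d\ge5$. That bound follows from Theorem 2, which is proved in Section E.

## A PROOF SKETCH OF THE MAIN THEOREM

For the upper bound, we write moments of (4) as products of transfer operators. Each squared pruning factor contracts by $e^{-c/\psi_d}$, which gives variance $O(\psi_d/T)$. Fourier inversion shows that pruning adds negligible bias.

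For the lower bound, we tilt the law of the path by quadratic forms in single iterates. The tilted laws stay in $\mathcal G_d$, and their likelihood ratios see each iterate only up to sign. To move covariances at long lags, a mixture of tilts must recover the relative signs, which is expensive near the origin. We show that a signed mixture of total variation $e^{Cm}$ can track signs for about $\psi_d(m)$ relaxation times. Two priors can afford $m\asymp\log n$.

## B TECHNICAL SUPPLEMENT

Let $t_i=\sum_{k\le i}\eta_k$. For $\lambda>0$ and $\gamma\ge1$, we use the standard estimates (see the technical supplement of Wei et al., 2026)
$$\sum_{k\le i}\eta_k^\gamma e^{-\lambda(t_i-t_k)}\asymp\eta_i^{\gamma-1},\qquad \sum_{i\ge k}e^{-\lambda(t_i-t_k)}\lesssim\eta_k^{-1}.\tag{6}$$
In particular, in model (3) all eigenvalues of $\operatorname{Cov}(x_i)$ have order $\eta_i$.

For jointly Gaussian vectors $U,U'$ with largest canonical correlation $\rho$, the inequalities of Gebelein and Nelson (see Janson, 1997) state that
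$$|\operatorname{Cov}(f(U),g(U'))|\le\rho\|f(U)\|_2\|g(U')\|_2,\qquad \mathbb E|f(U)g(U')|\le\|f(U)\|_{1+\rho}\|g(U')\|_{1+\rho}.\tag{7}$$

The next lemma uses the coupling of Wu (2005).

**Lemma 3.** *Under Assumption 1, let $x_i^{(k)}$ be the iterates obtained by replacing $\xi_k$ with an independent copy. For $1\le k\le i$ and $1\le a\le b$,*
$$\|x_i-x_i^{(k)}\|_4\lesssim\eta_ke^{-\mu(t_i-t_k)},\qquad \|\mathbb E[x_i\mid\xi_1,\dots,\xi_k]-\mathbb Ex_i\|_2\lesssim e^{-\mu(t_i-t_k)},$$
$$|\mathbb Ex_i-x^*|\lesssim\eta_i,\qquad \Big\|\sum_{i=a}^b(x_i-x^*)\Big\|_4\lesssim(b-a+a^\alpha)^{1/2}.$$

*Proof.* If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2$ (Rio, 2009). The vector case follows by projecting on an independent Gaussian vector.

By this inequality and strong convexity, a step with shared data multiplies the squared $L^4$ distance between two runs by at most $1-2\mu\eta_i+C\eta_i^2$. The same recursion holds for $\|x_i-x^*\|_4^2$ with an added term $C\eta_i^2$, so $\|x_i-x^*\|_4^2\lesssim\eta_i$. Since $\sum\eta_i^2<\infty$, the first two claims follow by resampling $\xi_k$ and $(\xi_1,\dots,\xi_k)$, respectively.

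For large $i$, we have $|\mathbb Ex_i-x^*|\le(1-\mu\eta_i)|\mathbb Ex_{i-1}-x^*|+C\eta_i^2$. This gives the third claim.

Finally, apply the moment inequality to the Doob decomposition of the sum. By (6),
$$\Big\|\sum_{i=a}^b(x_i-\mathbb Ex_i)\Big\|_4^2\lesssim\sum_{k\le b}\Big(\sum_{i\ge\max(a,k)}\eta_ke^{-\mu(t_i-t_k)}\Big)^2\lesssim b-a+a^\alpha .$$
The means contribute at most $C(b-a+1)^{1-\alpha}$, and $1-\alpha<1/2$. ∎

**Lemma 4.** *Let $\mathcal T$ and $D$ be operators between $L^2$ spaces of probability measures. Suppose that $\mathcal T1=1$, $\mathcal T^*1=1$, and $\mathcal T$ has norm at most $1/4$ on mean-zero functions. If $\|D\|\le1/8$ and $b=\langle1,D1\rangle$ is real, then $\|\mathcal T+D\|\le1+b+2\|D\|^2$.*

*Proof.* Let unit vectors $f,g$ have mean-zero parts of norms $s,t$. Then
$$|\langle f,(\mathcal T+D)g\rangle|\le(1+b)\Big(1-\frac{s^2+t^2}2\Big)+\|D\|(s+t)+\frac38st\le1+b-\frac{s^2+t^2}4+\|D\|(s+t).$$
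Maximize over $s$ and $t$. ∎

## C UPPER BOUND IN THEOREM 1

Let $d\le4$ and $\psi=\psi_d(M)$. By polarization, it suffices to treat $v^\top\widetilde\Sigma_nv$ for a fixed unit vector $v$. We write $X_j$ for $v^\top X_j$. Until Section C.4, we evaluate (4) on the oracle path $y_i=x_i-\mathbb Ex_i$, which is a centered Gaussian Markov chain.

We have $N\asymp T$, and $|I_j|\asymp1/\eta_i\gtrsim n^{1/4}$ for $i\in I_j$. Thus each $X_j$ has bounded variance. The largest canonical correlation of $y_{n_{j-1}}$ and $y_{n_j}$ is at most $Ce^{-\mu h}$, with $C$ independent of $h$. Fix $h$ so that it is at most $1/4$.

Write $\mathbb E_j$ for expectation given these two endpoints, and put $z_i=|I_j|^{1/2}y_i$ for $i\in I_j$.

### C.1 Estimates for One Cell

**Lemma 5.** *For $i\in I_j'$ and every bounded, integrable, even $\phi$,*
$$|\mathbb E_je^{\mathrm i\omega^\top z_i}|\le e^{-c|\omega|^2},\qquad \mathbb E_j|\Lambda_j[\phi]|^2\le\mathcal E(\phi):=C\int|\phi(\omega)|^2\Big(\frac1{1+|\omega|^2}+n^{-1/4}\Big)d\omega .$$

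*Proof.* The conditional precision of $y$ is the following quadratic form on paths $g$ that vanish at both endpoints:
$$\sum_{i\in I_j}\eta_i^{-2}\big|S_i^{-1/2}(g_i-g_{i-1}+\eta_iA_ig_{i-1})\big|^2\lesssim|I_j|^2\sum_{i\in I_j}|g_i-g_{i-1}|^2.\tag{8}$$
The bound uses the discrete Poincaré inequality. Hence the conditional covariance of $z$ dominates a constant multiple of that of a Brownian bridge $B$ sampled at spacing $1/|I_j|$. For $s\le t$,
$$\operatorname{Var}(\omega^\top B_s+\omega'^\top B_t)=s(1-t)|\omega+\omega'|^2+(t-s)\{s|\omega|^2+(1-t)|\omega'|^2\}.$$
Therefore, for $i,i'\in I_j'$,
$$\big|\mathbb E_je^{\mathrm i\omega^\top z_i+\mathrm i\omega'^\top z_{i'}}\big|\le\exp\Big\{-c|\omega+\omega'|^2-c\frac{|i-i'|}{|I_j|}\big(|\omega|^2+|\omega'|^2\big)\Big\}.$$
Taking $\omega'=0$ gives the first claim.

For the second, replace cosines by exponentials, which is allowed because $\phi$ is even. Use $2|\phi(\omega)\phi(\omega')|\le|\phi(\omega)|^2+|\phi(\omega')|^2$, integrate out one frequency, and sum the geometric series in $|i-i'|$. ∎

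For a function $F$ of $(y_i)_{i\in I_j}$, define an operator between the $L^2$ spaces of the endpoint laws by
$$\mathcal T_j[F]g=\mathbb E[F\,g(y_{n_j})\mid y_{n_{j-1}}].$$
By (7), $\|f(y_{n_{j-1}})g(y_{n_j})\|_{3/2}\le\|f\|_2\|g\|_2$. Hölder's inequality then gives
$$\|\mathcal T_j[F]\|\le\|\mathbb E_jF\|_3.\tag{9}$$
Also by (7), $\mathcal T_j[1]$ satisfies the hypothesis of Lemma 4.

**Lemma 6.** *Let $F_j=\frac{1+w}2(1-\Lambda_j[\phi_w])$. If $c_0$ is small, the following hold uniformly in $j$ and in $w\in\operatorname{supp}\chi$:*

1. *$|\phi_w|\le1$ and $\mathbb E_j|F_j|^2\le4$.*
2. *$\mathcal T_j[F_j]$ maps odd functions to odd functions, with norm at most $1/2$ on them.*
3. *$\|\mathcal T_j[|F_j|^2]\|\le e^{-c/\psi}$.*

*Proof.* We check below that $|\phi_w|\le Cc_0$ and $\mathcal E:=\mathcal E(\phi_w)\le Cc_0^2$. This gives the first claim. The second follows from (9), since $F_j$ is even in the path, odd functions have mean zero, and $1/4+\sqrt{\mathcal E}\le1/2$.

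The operator $D=\mathcal T_j[|1-\Lambda_j|^2-1]$ has norm at most $3\sqrt{\mathcal E}$. Lemma 4 therefore gives
$$\|\mathcal T_j[|1-\Lambda_j|^2]\|\le1-2\operatorname{Re}\mathbb E\Lambda_j+19\,\mathcal E.\tag{10}$$
Here $\mathbb E\Lambda_j=\int\phi_wg$, where the averaged characteristic function $g$ satisfies $e^{-C|\omega|^2}\le g(\omega)\le e^{-c|\omega|^2}$.

*Case $d\le3$.* We have $\mathbb E\Lambda_j\ge cc_0/\psi$ and $\mathcal E\le Cc_0^2/\psi$. So (10) proves the third claim.

*Case $d=4$.* Write $1-w=\delta e^{\mathrm i\gamma}$ with $|\gamma|<\pi/2$, and put $a=\delta\cos\gamma$. Then
$$a\ge1-r\gtrsim1/M,\qquad \delta^2\le2a,\qquad |(1+w)/2|^2\le1-a/2.$$
Abel summation gives $|\sum_{q\ge q_0}w^q/q|\le2/(\delta q_0)$. Bounding the terms with $q<1/\delta$ absolutely, we obtain
$$|\phi_w(\omega)|\le Cc_0\,\delta\log\Big(1+\frac1{\delta(1+|\omega|^2)}\Big).$$
We also have $|\phi_w(\omega)|\le2c_0\delta Me^{-|\omega|^2/M}$. In polar coordinates with $u=|\omega|^2$,
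$$\mathcal E\le Cc_0^2\delta^2\Big\{\int_0^\infty\log^2\Big(1+\frac1{\delta u}\Big)du+n^{-1/4}M^4\Big\}\le Cc_0^2\delta .$$

Put $\lambda=\int g\asymp1$ and $\lambda_q=\int_{|\omega|^2\ge q}g$, which decays exponentially in $q$. Then
$$\mathbb E\Lambda_j=c_0(1-w)\Big\{\lambda\log\frac1{1-w}-\sum_{q\ge1}\frac{\lambda_qw^q}q\Big\}.$$
The last sum is a bounded real number plus $O(\delta)$. Hence
$$\operatorname{Re}\mathbb E\Lambda_j\ge c_0\lambda J-Cc_0a,\qquad J:=a\log(e^2/\delta)+\delta\gamma\sin\gamma .$$
Since $\cos\gamma+\gamma\sin\gamma\ge1$, we have $J\ge\delta$. For small $c_0$, (10) now yields
$$\|\mathcal T_j[|F_j|^2]\|\le\exp\{-a/2-2c_0\lambda J+Cc_0a+Cc_0^2\delta\}\le e^{-c_0\lambda J}.$$
If $\delta\ge M^{-1/2}$, then $J\ge M^{-1/2}$. Otherwise $J\ge\frac12a\log M$. In both cases $J\gtrsim(\log M)/M=1/\psi$. ∎

### C.2 Bias

**Lemma 7.** *If $C_0$ is large, the oracle estimator has bias $O(n^{-1/4})$, which is $O(T^{-1/2})$.*

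*Proof.* Fix $j<k\le j+m$ and expand the product in $W_{jk}$. By (5), the term containing no $\Lambda_l$ equals one. Every other term corresponds to a nonempty set $\mathcal J$ of cells between $j$ and $k$. Up to sign, its contribution to $\mathbb E[W_{jk}X_jX_k]$ is an average, over indices $i_l\in I_l'$, of
$$\int\Gamma(\omega)\Big[\int\Big(\frac{1+w}2\Big)^{k-j-1}\prod_{l\in\mathcal J}\phi_w(\omega_l)\,\chi(dw)\Big]d\omega,\qquad \Gamma(\omega)=\mathbb E\Big[X_jX_k\prod_{l\in\mathcal J}\cos(\omega_l^\top z_{i_l})\Big].$$
The cells are independent given all their endpoints. Lemma 5 therefore gives $|\Gamma(\omega)|\le C\exp(-c\sum_l|\omega_l|^2)$.

By Fourier inversion, $\int\Gamma\,d\omega_l$ is a multiple of the conditional mean of the remaining factors given $z_{i_l}=0$. Under this conditioning, the future is symmetric and independent of the past. The product of the future factors is odd. Hence $\int\Gamma\,d\omega_l=0$ for each $l\in\mathcal J$.

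We may thus replace every $\phi_w(\omega_l)$ by $\phi_w(\omega_l)-\phi_w(0)$. The new bracket is bounded by $e2^m$, and it vanishes when $\sum_l|\omega_l|^2\le M/2$. For $d\le3$ this is immediate. For $d=4$, the integrand is a polynomial in $w$ of degree at most $2m+M/2\le M$ that vanishes at $w=1$, so (5) applies.

Summing over $\mathcal J$ gives
$$|\mathbb E[(W_{jk}-1)X_jX_k]|\le C^me^{-cM/4}\le n^{-2}$$
for large $C_0$. Pairs with $|j-k|>m$ contribute $O(4^{-m})$ to the bias, by (7). By Lemma 3 and Cauchy–Schwarz, dropping the first $n_0$ iterates changes $\Sigma_n$ by $O(\sqrt{n_0/n})$. ∎

### C.3 Variance

**Lemma 8.** *For any set $\mathcal P$ of pairs $(j,k)$ with $|j-k|\le m$,*
$$\operatorname{Var}\Big(\sum_{\mathcal P}W_{jk}X_jX_k\Big)\lesssim T\psi .$$

*Proof.* By Minkowski's inequality and (5), we may fix $w$. Consider $Y=X_jX_k\prod_{j<l<k}F_l$ and a second such term $Y'$. Sort their four endpoint indices as $a_1\le a_2\le a_3\le a_4$.

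By the Markov property, $\mathbb E[Y\overline{Y'}]$ is the mean of a product of operators $\mathcal T_l[\cdot]$, $a_1\le l\le a_4$, applied to the constant $1$. There are three kinds of cell.

- A cell with index in $\{a_1,\dots,a_4\}$ carries at most four factors $X_l$ and at most one factor $F_l$ or $\overline{F_l}$. Its operator is bounded, by (9), Lemma 6(1) and conditional Cauchy–Schwarz.
- A cell strictly between $a_1$ and $a_2$, or between $a_3$ and $a_4$, carries exactly one of $F_l,\overline{F_l}$. An odd number of $X$ factors lie to its right, so it acts on an odd function and contracts by $1/2$.
- The cells strictly between $a_2$ and $a_3$ either all carry $|F_l|^2$ or all carry $1$.

If the middle cells exist and carry $1$, subtracting $\mathbb EY\,\mathbb E\overline{Y'}$ centers the function on which they act. Each then contracts by $1/4$. Otherwise, use Lemma 6(3) for the middle cells. In that case bound the product of means separately, using $|\mathbb EY|\lesssim2^{-(k-j)}$, which follows from the same odd contraction.

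In all cases,
$$|\operatorname{Cov}(Y,Y')|\lesssim2^{-(a_2-a_1)}\,e^{-c(a_3-a_2)/\psi}\,2^{-(a_4-a_3)}.$$
The sum over all quadruples is $O(N\psi)$. ∎

### C.4 Unknown Minimizer

Fix a small constant $\varepsilon$. Split the terms of (4) into $O(1/\varepsilon)$ groups, each depending on a window of indices $\{a,\dots,b\}$ with $a>\sqrt n$ and $b-a\le\varepsilon n$. On this window,
$$x_i-\bar x_n=y_i+D_i,\qquad D_i=(\mathbb Ex_i-x^*)-(\bar x_n-x^*).$$

Let $Q$ be the precision form of $(y_a,\dots,y_b)$. It equals $g_a^\top\operatorname{Cov}(y_a)^{-1}g_a$ plus the sum in (8), taken over $a<i\le b$. The first part of $D$ solves the noiseless recursion and is exponentially small at time $a$. The second part is constant in $i$. By Lemma 3,
$$\mathbb EQ(D)\le o(1)+C(\eta_n^{-1}+\varepsilon n)\,\mathbb E|\bar x_n-x^*|^2\le1/100$$
for small $\varepsilon$.

After whitening, the observed window is $G+D'$, where $G$ is standard normal, $(G,D')$ is jointly Gaussian, and $\mathbb E|D'|^2\le1/100$. Its mean $u$ satisfies $|u|\le0.1$. Bessel's inequality bounds the Frobenius norm of $\operatorname{Cov}(G,D')$ by $0.1$, so its covariance is $I+B$ with $\|B\|_F\le0.21$. The likelihood ratio of $G+D'$ to $G$ thus has second moment
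$$\det(I-B^2)^{-1/2}\exp\{u^\top(I-B)^{-1}u\}\le2 .$$

Consequently $\mathbb E|f(y+D)|\le\sqrt2\,\|f(y)\|_2$ for every function $f$ of the window. Apply this to each group sum minus its oracle mean. Lemmas 7 and 8 then give $\mathbb E\|\widetilde\Sigma_n-\Sigma_n\|\lesssim\sqrt{\psi/T}$. ∎

## D LOWER BOUND IN THEOREM 1

Notation in this section is independent of Section C. Take $x_0=x^*=0$. Let $\mathbb P_0$ be the model with $A_i=S_i=I$. Expectations refer to $\mathbb P_0$ unless stated otherwise.

Write $\operatorname{Cov}(x_i)=v_iI$ and $z_i=x_i/\sqrt{v_i}$. Then
$$z_i=\rho_iz_{i-1}+(1-\rho_i^2)^{1/2}e_i,\qquad 1-\rho_i^2=\eta_i^2/v_i\asymp\eta_i .$$
Thus $\operatorname{Cov}(z_i,z_k)=e^{-|\tau_i-\tau_k|}I$, where $\tau_1=0$ and $\tau_i-\tau_{i-1}=\log(1/\rho_i)\asymp\eta_i$.

### D.1 Quadratic Tilts

A *tilt* is a sequence $V=(V_i)_{i\le n}$ of real symmetric matrices that vanish for $i<n/2$. It is *admissible* if $\sum_{\tau_i\in[t,t+1]}\|V_i\|\le\kappa$ for all $t$, where $\kappa$ is a small constant. Set
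$$\langle V,z\rangle=\tfrac12\sum_iz_i^\top V_iz_i,\qquad Z(V)=\mathbb Ee^{\langle V,z\rangle},\qquad L_V=e^{\langle V,z\rangle}/Z(V).$$

**Lemma 9.** *For admissible $V$, the law $\mathbb P_V=L_V\mathbb P_0$ belongs to $\mathcal G_d$, and $|\log Z(V)|\le C\sum_i\|V_i\|$.*

*Proof.* Integrate out $z_n,z_{n-1},\dots$ in turn. This gives the backward recursion
$$R_n=V_n,\qquad S_i=\{I-(1-\rho_i^2)R_i\}^{-1},\qquad R_{i-1}=V_{i-1}+\rho_i^2R_iS_i .$$
If $\|R_i\|\le1/4$, then $\rho_i^2\|S_i\|\le\rho_i$. By induction,
$$\|R_i\|\le\sum_{k\ge i}e^{-(\tau_k-\tau_i)}\|V_k\|\le C\kappa .$$

Under $\mathbb P_V$, the transition of $x_i$ is $N((1-\eta_i)S_ix_{i-1},\eta_i^2S_i)$. This is (3) with the symmetric matrix
$$A_i=I+(1-\eta_i)(I-S_i)/\eta_i .$$
Since $\|S_i-I\|\le C\eta_i\|R_i\|$, both $A_i$ and $S_i$ lie within $C\kappa$ of $I$. Finally, $Z(V)=\prod_i(\det S_i)^{1/2}$, and $\sum_i\eta_i\|R_i\|\lesssim\sum_i\|V_i\|$. ∎

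### D.2 Recovering Relative Signs

For real $t$, let $z(t)=z_i$ for the first $i$ with $\tau_i\ge t$, and let $\mathcal F_t$ be the corresponding past. We use only times in $[\tau_{\lceil n/2\rceil},\tau_n]$ that lie on a grid of spacing $4^{-K}$, with $4^K\lesssim\log n$. We shift the time origin freely by integers.

The spacing of the $\tau_i$ in this range is $O(n^{-\alpha})$. So for grid times $s<t$,
$$z(t)=\rho z(s)+g,\qquad e^{-2(t-s)}\le\rho\le e^{-(t-s)/2},\tag{11}$$
where $g\sim N(0,(1-\rho^2)I)$ is independent of $\mathcal F_s$.

We say that $H$ has *spectral measure* $\widehat H$ if
$$H=\int\exp\Big(\mathrm i\sum_t\omega_t^\top z(t)\Big)\widehat H(d\omega).$$
The next lemma approximates the constant $1$ by a function that is odd in each endpoint.

**Lemma 10.** *Let $d\ge2$ and $K\ge1$. There is a function $G^{(K)}$ of $\{z(t):t\in[0,1]\cap4^{-K}\mathbb Z\}$, with values in $[-1,1]$, that is odd in $z(0)$, odd in $z(1)$, and even in each other argument. Its spectral measure has total variation at most $e^{\Omega^2}$ and is supported on $\sum_t|\omega_t|\le\Omega$. Moreover:*

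1. *For $d\ge3$, $\Omega=C2^K$ and $\mathbb E[1-G^{(K)}\mid\mathcal F_{-1}]\le C2^{-K(d-2)}(1+|z(-1)|^2)$.*
2. *For $d=2$, $\Omega=C8^K$ and $\mathbb E[1-G^{(K)}]\le C/K$.*

*Proof.* Fix an even Schwartz probability density on $\mathbb R^d$ whose Fourier transform is supported in the unit ball. The normalized square of the Fourier transform of a small radial bump is one example.

The intervals of *depth* $k$ are the $4^k$ equal subintervals of $[0,1]$. To each such interval $[a,a']$, $0\le k\le K$, attach independent vectors $\zeta,\zeta'$ with this density, and put
$$y=z(a)+2^{-k}\zeta,\qquad y'=z(a')+2^{-k}\zeta' .$$

*Construction for $d\ge3$.* Let $b_k=2^{(K-k)/(4d)}$. Call an interval *low* if $|y|\le2^{-k}b_k$. Starting from $[0,1]$, split each visited low interval into its four children. A visited interval that is not low is a leaf, with label $\operatorname{sign}(y^\top y')$.

Output the product of the labels, unless one of the following occurs, in which case output zero:

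- (a) A visited interval has $\max(|y|,|y'|)>2^{dK}$.
- (b) A visited interval of depth $K$ is low.
- (c) For some $k$, more than $2^{(K-k)/2}$ visited intervals of depth $k$ are low.

Let $G^{(K)}$ be the mean output over the auxiliary vectors.

*Symmetry.* Change the sign of $z(t)$ and of all auxiliary vectors attached to $t$. The tree is unchanged, and exactly the leaves with endpoint $t$ change label. There is one such leaf if $t\in\{0,1\}$, and there are zero or two otherwise.

*Spectrum.* The function $G^{(K)}$ is a sum, over trees allowed by (b) and (c), of products with one factor per node. A factor at depth $k$ is a bounded function supported on $|y|,|y'|\le2^{dK}$, convolved with the scaled noise densities. Its two frequencies therefore have norm at most $2^k$, and its spectral measure has total variation at most $e^{CK}$.

An allowed tree has at most $6\cdot2^{(K-k)/2}$ nodes at depth $k$. Its frequency norms thus sum to at most $C2^K$. It has at most $C2^{K/2}$ nodes in all, and there are at most $\exp(C2^{K/2})$ such trees. The total variation is at most $\exp(CK2^{K/2})\le\exp(C4^K)$.

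*Error.* Condition on $\mathcal F_{-1}$. Let $N_k$ count all low intervals of depth $k$, visited or not. By (11), each $z(a)$ has bounded density, so $\mathbb EN_k\le C2^{-k(d-2)}b_k^d$.

Given the past at time $a$ and all auxiliary vectors, the interval starting at $a+j4^{-k}$ is low with probability at most $Cb_k^dj^{-d/2}$. This is summable in $j$ because $d\ge3$. Expanding $N_k^q$ over ordered tuples gives
$$\mathbb EN_k^q\le C_q2^{-k(d-2)}b_k^{dq}=C_q2^{-k(d-2)}2^{q(K-k)/4}.$$

Event (b) has probability at most $\mathbb EN_K\le C2^{-K(d-2)}$. Markov's inequality with $q=4d$ bounds the probability of (c) by
$$C\sum_{k\le K}2^{-k(d-2)}2^{-d(K-k)}\le C2^{-K(d-2)}.$$
By Chebyshev's inequality, (a) has probability at most $C4^{K-dK}(1+|z(-1)|^2)$.

It remains to bound the probability of a label different from $+1$. By (11), $y'=\rho y+g+2^{-k}(\zeta'-\rho\zeta)$. Such a label therefore requires
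$$2^k|g|+|\zeta|+|\zeta'|\ge e^{-2}b_k .$$
This event has probability at most $Cb_k^{-4d^2}=C2^{-d(K-k)}$. It is independent of the event that the parent interval is low. With $N_{-1}=1$, the expected number of such leaves is at most
$$C\sum_{k\le K}2^{-d(K-k)}\,\mathbb EN_{k-1}\le C2^{-K(d-2)}.$$

*The case $d=2$.* Take all intervals of depth $K$ as leaves, and output zero only if (a) occurs at a leaf. The symmetry and spectral bounds follow as before.

Put $r=2^{-K/2}$. Outside an event of probability $O(2^{-K})$, an output different from $+1$ requires $|z(a)|\le r$ at some grid point $a\in[0,1]$.

The expected number of such grid points in $[0,2]$ is at most $C4^Kr^2$. After the first one, at time $a\le1$, a grid point $t$ with $r^2\le t-a\le1$ qualifies with conditional probability at least $cr^2/(t-a)$. The conditional expected count is therefore at least $c4^Kr^2K$. Hence the probability of a first one in $[0,1]$ is at most $C/K$. ∎

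### D.3 Tracking Signs over a Block

Let $p\ge1$ be an integer. A function of the grid values on the *block* $[0,p]$ is *separately even* if it is even in each argument. It has *cost at most $m$* if its spectral measure has total variation at most $e^m$ and is supported on
$$\sum_{j=1}^p\Big(\sum_{t\in[j-1,j]}|\omega_t|\Big)^2\le m .$$
Write $z^1$ for the first coordinate of $z$, and put $Y=p^{-1/2}\sum_{j=1}^pz^1(j)$.

**Lemma 11.** *Fix $\varepsilon>0$, and let $m\le\log n$ be large. There are an integer $p\le m$ with $p\ge c_\varepsilon\psi_d(m)$ and a real, separately even $H$ of cost at most $m$ such that $\|H-\cos Y\|_2\le\varepsilon$.*

*Proof.* For $d=1$, take $p=1$ and $H=\cos Y$.

For $d\ge2$ and $\sigma\in\{-1,1\}^p$, define
$$\Phi(\sigma)=\cos\Big(p^{-1/2}\sum_{j=1}^p\sigma_1\cdots\sigma_j\,z^1(j)\Big).$$
Extend $\Phi$ multilinearly to $[-1,1]^p$. The extension and all its mixed partial derivatives are bounded by one.

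Let $G_j^{(r)}$ be the function of Lemma 10 on $[j-1,j]$, with $K=r$. For any levels $r_j$, the function $\Phi(G_1^{(r_1)},\dots,G_p^{(r_p)})$ is separately even. Indeed, changing the sign of $z(j)$ changes the signs of the adjacent $G$'s, and these changes cancel in $\Phi$. Also,
$$\|\Phi(G_1^{(R)},\dots,G_p^{(R)})-\cos Y\|_2^2\le2\sum_j\mathbb E[1-G_j^{(R)}].\tag{12}$$

For $d=2$, use this function with $R=\lceil Cp/\varepsilon^2\rceil$. Its cost is at most $Cp64^R$, which permits $p\asymp\log m$.

Now let $d\ge3$ and $\epsilon_r=2^{-r(d-2)}$. Fix a large constant $r_0$. Choose $R>r_0$ with $2^R\asymp_\varepsilon p^{1/(d-2)}$ so that (12) is at most $\varepsilon^2/4$. Telescoping in each coordinate gives
$$\Phi(G_1^{(R)},\dots,G_p^{(R)})=\sum_{\mathbf r\in\{r_0,\dots,R\}^p}\Delta_{\mathbf r}.$$
In $\Delta_{\mathbf r}$, coordinate $j$ is evaluated at $G_j^{(r_0)}$ if $r_j=r_0$. Otherwise it is differenced between $G_j^{(r_j)}$ and $G_j^{(r_j-1)}$.

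Let $H$ be the sum of those $\Delta_{\mathbf r}$ that satisfy
$$|\{j:r_j>s\}|\le k_s:=C_1\epsilon_sp+(R-s)+C_2\qquad\text{for all }r_0\le s<R.\tag{13}$$
Each term is separately even, so $H$ is too.

*Truncation error.* Group the discarded terms by the largest $s$ at which (13) fails. Membership in a group depends only on the entries of $\mathbf r$ that exceed $s$. The other entries therefore telescope to $G_j^{(s)}\in[-1,1]$.

Put $u_j=\sum_{s<r\le R}|G_j^{(r)}-G_j^{(r-1)}|$. By the derivative bound, the sum over the group is at most
$$\sum_{|J|>k_s}\prod_{j\in J}u_j\le2^{-k_s}\prod_{j=1}^p(1+2u_j)$$
in absolute value. Hölder's inequality and Lemma 10 give
$$g_j:=\mathbb E[(1+2u_j)^8\mid\mathcal F_{j-2}]\le1+C\sum_{r\ge s}(r-s+1)^{16}\epsilon_r\,(1+|z(j-2)|^2)\le e^{C\epsilon_s(1+|z(j-2)|^2)}.$$

Over indices $j$ of one parity, $\prod(1+2u_j)^8/g_j$ has mean one. By Cauchy–Schwarz, over the same indices,
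$$\mathbb E\prod(1+2u_j)^4\le\Big(\mathbb E\prod g_j\Big)^{1/2}\le e^{C\epsilon_sp}.$$
The last step is Lemma 9, whose tilt is admissible once $r_0$ is large. Combining the two parities by Cauchy–Schwarz gives $\|\prod_{j\le p}(1+2u_j)\|_2\le e^{C\epsilon_sp}$.

For large $C_1$ and $C_2$, the discarded terms thus have total $L^2$ norm at most
$$\sum_s2^{-k_s}e^{C\epsilon_sp}\le2^{-C_2}\le\varepsilon/2 .$$

*Cost.* Every retained $\mathbf r$ satisfies
$$\sum_j4^{r_j}\le4^{r_0}p+\sum_s4^{s+1}k_s\le m':=C_\varepsilon\Big(p\sum_{s=0}^R2^{s(4-d)}+4^R\Big).$$
There are at most $e^{m'}$ such vectors, because $\sum_{\mathbf r}\exp(-\sum_j4^{r_j})\le1$.

Each $\Delta_{\mathbf r}$ is a sum over $\sigma$ of $\Phi(\sigma)$ times a product of factors $(1+\sigma_jG_j^{(r_0)})/2$ or $\sigma_j(G_j^{(r_j)}-G_j^{(r_j-1)})/2$. By Lemma 10, $H$ therefore has cost at most $Cm'$.

Finally,
$$m'\asymp_\varepsilon p^2\quad(d=3),\qquad m'\asymp_\varepsilon p\log(2p)\quad(d=4),\qquad m'\asymp_\varepsilon p\quad(d\ge5).$$
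In each case, $Cm'\le m$ permits $p\asymp_\varepsilon\psi_d(m)$. ∎

**Lemma 12.** *Let $H$ be real and separately even, with cost at most $m$, where $m\ge p$. There is a real signed measure $\nu$ on admissible tilts supported in the block such that*
$$\|\nu\|\le e^{Cm},\qquad \Big\|\int L_V\,\nu(dV)-H\Big\|_2\le e^{-m}.$$

*Proof.* Averaging over sign changes gives $H=\int\prod_t\cos(\omega_t^\top z(t))\,\widehat H(d\omega)$. For $\beta>0$, Cauchy's formula gives
$$\cos u=\frac1{2\pi\mathrm i}\oint_{|w|=1}e^{w\beta u^2}\sum_{k\ge0}\frac{(-1)^kk!}{(2k)!\,\beta^kw^{k+1}}\,dw .$$
This is a mixture of the functions $e^{w\beta u^2}$, with total variation at most $e^{1/\beta}$.

Fix $\omega$. Assign each $t$ to one interval $[j-1,j]$ containing it, and let $\Omega_t$ be the sum of the frequency norms on that interval. For $\omega_t\ne0$, apply the formula with
$$\beta_t=\frac{\kappa}{100\,|\omega_t|\,\Omega_t}.$$
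Then $\sum_t1/\beta_t\le100m/\kappa$. The matrices $2w_t\beta_t\omega_t\omega_t^\top$ assigned to one interval have norms summing to at most $\kappa/50$.

Hence $H$ is a complex mixture, of total variation at most $e^{Cm}$, of functions $f(\mathrm i)$, where
$$f(s)=e^{\langle V'+sV'',z\rangle}.$$
Here $V'$ and $V''$ are real tilts that satisfy the admissibility bound with $3\kappa/50$ in place of $\kappa$. For $|s|\le6$, the tilt $2V'+2\operatorname{Re}(s)V''$ is admissible. Lemma 9 thus gives $\|f(s)\|_2\le e^{Cp}$.

Interpolate $f$ at the real nodes $k/D$, $0\le k\le D$, and evaluate at $s=\mathrm i$. The Lagrange weights have total modulus at most
$$\sum_k\frac{(\sqrt2D)^D}{k!\,(D-k)!}\le8^D.$$
Hermite's remainder formula on $|s|=6$ bounds the $L^2$ error by $\frac65(\sqrt2/5)^{D+1}e^{Cp}$.

Take $D$ to be a large multiple of $m$. Each $f(k/D)$ equals $Z(V)L_V$ for an admissible $V$, and $Z(V)\le e^{Cp}$. Taking real parts completes the proof. ∎

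### D.4 Two Priors

**The target.** Let $U=\sqrt n\,\bar x_n^1=\sum_iw_iz_i^1$, where $w_i=\sqrt{v_i/n}$. Under $\mathbb P_V$, the target is $\theta(V):=(\Sigma_n)_{11}=\mathbb E[L_VU^2]$.

We have $w_i\lesssim\eta_i/\sqrt T$, with a matching lower bound for $i\ge n/2$. Thus
$$u_k:=\operatorname{Cov}(U,z_k^1)=\sum_iw_ie^{-|\tau_i-\tau_k|}\asymp T^{-1/2},\qquad k\ge n/2.\tag{14}$$

For small $\kappa$, every admissible tilt satisfies
$$\sup_i\sum_ke^{-|\tau_i-\tau_k|/2}\|V_k\|\le1/2.\tag{15}$$
If $\mathsf C$ is the covariance of $z$ under $\mathbb P_0$, its covariance under $\mathbb P_V$ is $(\mathsf C^{-1}-V)^{-1}$. The Neumann series converges by (15) and gives
$$\theta(V)-\theta(0)=\sum_{q\ge1}\sum_{i_1,\dots,i_q}u_{i_1}u_{i_q}\exp\Big(-\sum_{a<q}|\tau_{i_a}-\tau_{i_{a+1}}|\Big)(V_{i_1}\cdots V_{i_q})_{11}.\tag{16}$$
In particular, $|\theta(V)-\theta(0)|\lesssim p/T$ when $V$ is supported in one block.

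**One block.** Let $U'$ be the conditional mean of $U$ given all iterates in the block. By the Markov property, it is the part of $\sum_iw_iz_i^1$ inside the block, plus two boundary terms with coefficients $O(T^{-1/2})$. So $\operatorname{Var}U'\lesssim p/T$.

Since $\operatorname{Var}Y\lesssim1$, Gaussian integration and (14) give
$$\operatorname{Cov}(\cos Y,U^2)=-\operatorname{Cov}(Y,U)^2e^{-\operatorname{Var}(Y)/2}\le-cp/T.$$
For any function $g$ of the block, independence of $U-U'$ from the block gives
$$|\operatorname{Cov}(g,U^2)|=|\operatorname{Cov}(g,U'^2)|\le C\|g\|_2\,p/T.$$

Apply Lemmas 11 and 12 with a small fixed $\varepsilon$ and $m=c_1\log n$. Then $p\gtrsim\psi_d(\log n)$. Add an atom at $V=0$ to make the total mass zero. For each block $a$, this yields a signed measure $\nu_a$ and a function $h_a=\int L_V\,d\nu_a$ with
$$\|\nu_a\|\le2e^{Cm},\qquad \mathbb Eh_a=0,\qquad \|h_a\|_2\le2,\qquad \int\theta\,d\nu_a\le-cp/T.$$

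**Many blocks.** Place $B\asymp T/\log^2n$ *segments* of length $\lceil\log^2n\rceil$ in $[\tau_{\lceil n/2\rceil},\tau_n]$. Separate them from each other and from both ends by gaps of at least the same length. In each segment, place $q\asymp(\log^2n)/p$ blocks separated by unit gaps.

For one segment, put $\nu=q^{-1/2}\sum_a\nu_a$ and $h=\int L_V\,d\nu$. The Markov property and (7) give $|\mathbb Eh_ah_{a'}|\le4e^{-|a-a'|/2}$. For small $c_1$, it follows that
$$\|h\|_2\le C,\qquad \|\nu\|\le T^{1/8},\qquad \int\theta\,d\nu\le-c\sqrt q\,p/T.$$

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and put $\beta=c_2B^{-1/2}$. Then $\beta\|\nu\|\le T^{-1/4}$. Define probability measures on tilts by
$$\pi^\pm=\beta\nu^\pm+(1-\beta\|\nu\|/2)\,\delta_0 .$$
Under the prior $\Pi^\pm$, draw a tilt $V^{(b)}$ from the measure $\pi^\pm$ of each segment $b$, independently, and set $V=\sum_bV^{(b)}$. This sum is admissible, so both priors are supported on $\mathcal G_d$.

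**The targets separate.** By (15), the terms of (16) that involve more than one segment sum to $O(e^{-(\log^2n)/4})$. Up to this error,
$$\theta(V)-\theta(0)=\sum_b\{\theta(V^{(b)})-\theta(0)\}.$$
The means of this sum under the two priors differ by
$$\Delta\ge cB\beta\sqrt q\,p/T\gtrsim\sqrt{p/T},$$
because $Bq\asymp T/p$. Each $V^{(b)}$ is supported in one block and is nonzero with probability at most $T^{-1/4}$. The variance of the sum is therefore at most $CBT^{-1/4}(p/T)^2=o(\Delta^2)$.

**The observations stay close.** The iterates in the segments are sufficient for $V$. Let $\mathsf C'$ be their covariance under $\mathbb P_0$, and let $\mathsf C''$ be obtained by deleting covariances between different segments. Both matrices have eigenvalues in $[c/n,n]$, and they differ by less than any power of $1/n$.

Under $\mathbb P_V$, these iterates have precision $\mathsf C'^{-1}-V$, which dominates $\mathsf C'^{-1}/2$ by (15). Replacing it by $\mathsf C''^{-1}-V$ changes their law by $o(1)$ in total variation, uniformly in $V$.

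After this replacement, the segments are independent under both mixtures. On one segment, the densities relative to $\mathbb P_0$ are $f^\pm=\int L_V\,d\pi^\pm\ge1/2$, and $f^+-f^-=\beta h$. Thus
$$\mathbb E\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\beta^2\|h\|_2^2/2 .$$
Summing squared Hellinger distances over segments bounds the total variation distance between the two mixtures by $Cc_2+o(1)$. This is at most $1/4$ for small $c_2$.

Given any estimator, test between the priors by comparing it with the midpoint of their target means. The two error probabilities sum to at least $3/4$. By Chebyshev's inequality, the target lies within $\Delta/4$ of its prior mean with probability $1-o(1)$. Hence, for some admissible $V$, the estimator misses $\theta(V)$ by at least $\Delta/4$ with probability at least $3/8-o(1)$. Since $\Delta\gtrsim\sqrt{\psi_d(\log n)/T}$, the lower bound follows. ∎

## E PROOF OF THEOREM 2

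By polarization, fix a unit vector $v$. Put
$$y_i=v^\top(x_i-x^*),\qquad R_i=\sum_k\mathsf K_{ik}y_k,\qquad \ell=n^\alpha\log n .$$
Since $i-\ell_i$ is nondecreasing, each row of $\mathsf K$ is the indicator of an interval of length $O(\ell)$. Lemma 3 gives $\|R_i\|_4\lesssim\sqrt\ell$ and $\|\bar y_n\|_4\lesssim n^{-1/2}$.

*Centering.* We have
$$n\,v^\top\widehat\Sigma_nv-y^\top\mathsf Ky=-2\bar y_n\sum_iR_i+\bar y_n^2\sum_{i,k}\mathsf K_{ik},$$
and the right side has $L^2$ norm $O(\sqrt{n\ell})$.

*Variance.* Resampling $\xi_k$ changes $y^\top\mathsf Ky$ by $\sum_i(y_i-y_i^{(k)})(R_i+R_i^{(k)})$. By Lemma 3 and (6), this has $L^2$ norm $O(\sqrt\ell)$. The Efron–Stein inequality gives $\operatorname{Var}(y^\top\mathsf Ky)\lesssim n\ell$.

*Bias.* We have
$$\mathbb E[y^\top\mathsf Ky]-n\,v^\top\Sigma_nv=\sum_i\mathbb Ey_i\,\mathbb ER_i-2\sum_i\operatorname{Cov}\Big(y_i,\sum_{k\le i-\ell_i}y_k\Big).$$
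The first sum is $O(n^{1-\alpha}\sqrt\ell)$. By Lemma 3 and Cauchy–Schwarz, the $i$-th covariance is at most $Ce^{-\mu\eta_i\ell_i}\sqrt i\lesssim i^{-1/2}$ in absolute value. Both sums are therefore $O(\sqrt{n\ell})$.

Dividing by $n$ gives $\|v^\top(\widehat\Sigma_n-\Sigma_n)v\|_2\lesssim\sqrt{\ell/n}=\sqrt{n^{\alpha-1}\log n}$. ∎
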